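# Undominated linear inequalities for positive multilinear 0–1 constraints

Claude

*Autonomous unpublished manuscript*

Balas and Mazzola linearize a multilinear inequality in $q$ binary variables by inequalities derived from covers. They also characterize when extending a cover yields an inequality that cuts off at least the same 0–1 points. Their criterion compares two given members of one family, and it is efficient when the smaller cover is minimal. For constraints with positive coefficients, we solve the strengthening problem for arbitrary covers and against all valid linear inequalities.

Let $L$ be the input length, and let $\mu(A)$ be the number of covering inequalities needed to replace a valid linear inequality $A$ with nonnegative coefficients. We give a necessary and sufficient condition for $A$ to admit a valid strengthening. It can be tested in time polynomial in $L$ and $\mu(A)$, and in linear time for minimal covers. Our main result is an algorithm that strengthens $A$ to an inequality $A^*$ which no valid inequality strictly dominates on 0–1 points, in time $(L\mu(A))^{O(1)}\mu(A^*)^{O(\log q)}$. If only inequalities with coefficients ordered as in $A$ are admitted, the time is polynomial in $L$, $\mu(A)$ and $\mu(A^*)$. Unless P = NP, neither bound can be replaced by a polynomial in $L$ alone. For coefficients of mixed signs, the results hold relative to a monotone relaxation of the constraint.

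*Key words:* Nonlinear 0–1 Programming, Covering Inequalities, Dominance, Threshold Functions, Output-Sensitive Algorithms.

## 1. Introduction

This paper is concerned with replacing a multilinear inequality

$$f(x)=\sum_{j\in N}a_j\prod_{i\in Q_j}x_i\le b,\qquad x\in\{0,1\}^q, \tag{1}$$

by linear inequalities in the same variables, each of them as strong as possible. The data are rational, $q\ge2$, and the $Q_j$ are nonempty subsets of $Q=\{1,\dots,q\}$. Let $N^+$ and $N^-$ index the positive and the negative $a_j$. We call (1) *positive* if $N^-=\emptyset$. As in [5], an inequality $B$ *c-dominates* $A$ if it cuts off every 0–1 point that $A$ cuts off. It does so *strictly* if it also cuts off some other 0–1 point.

Write $\bar x_i=1-x_i$ and $Q_M=\bigcup_{j\in M}Q_j$. Let $\varphi$ select an element $\varphi(j)\in Q_j$ for each $j\in N^-$, and let $Q_\varphi$ be its range. Granot and Hammer [11] linearized (1) by the *generalized covering* (g.c.) inequalities

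$$\sum_{i\in Q_{M\cap N^+}}\bar x_i+\sum_{i\in\varphi(M\cap N^-)}x_i\ge1,$$

where $M\subseteq N$ is minimal subject to $\sum_{j\in M}|a_j|>b-\sum_{j\in N^-}a_j$.

Balas and Mazzola [4] obtained more compact systems. Call $M\subseteq N^+$ a *cover* if $\sum_{j\in M}a_j>b$. Their inequality for $M$ and $\varphi$ has the same 0–1 solutions as

$$\sum_{j\in M}a_j\Big(1-\sum_{i\in Q_j}\bar x_i\Big)+\sum_{j\in N^-}a_jx_{\varphi(j)}\le b. \tag*{$(2)_{M,\varphi}$}$$

We omit $\varphi$ when (1) is positive. Let $\Delta(T)$ be the left side of $(2)_{M,\varphi}$ minus $b$, evaluated at the point with support $T$. The main theorem of [5] is the following.

**Theorem 1** ([5, Theorem 2]). *Let $M$ be a cover, $M\subset R\subseteq N^+$ and $Q_R\cap Q_\varphi=\emptyset$. Then $(2)_{R,\varphi}$ c-dominates $(2)_{M,\varphi}$ exactly when*

$$\sum_{j\in R\setminus M}(|Q_j\setminus T|-1)a_j<\Delta(T)$$

*holds for each $T\subseteq Q_M\cup Q_\varphi$ with $\Delta(T)>0$.*

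When $(2)_{M,\varphi}$ comes from a minimal cover of the kind used by Granot and Hammer, both dominance and strict dominance by a given $R$ can be tested in linear time [5, Corollary 2.1]. Three questions remain. One would like to decide whether a stronger inequality exists, to admit inequalities other than extensions of $M$, and to continue until no further strengthening is possible. We answer all three for positive constraints.

In Section 2 we characterize the inequalities that some valid linear inequality strictly c-dominates (Theorem 2). It follows that a g.c. inequality of a positive constraint can always be strengthened, in linear time, unless it is already equivalent to the constraint.

Section 3 contains our main result (Theorem 3), an algorithm that carries the strengthening to completion. Its running time is governed by the numbers of covering inequalities that its input and its output replace. The dependence on the second number is quasi-polynomial in general, and polynomial if the order of the coefficients is prescribed.

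These numbers can be exponential in $q$. Section 4 shows that some dependence on them is unavoidable unless P = NP. It also shows that deciding whether a strictly stronger extension $R$ exists is NP-complete, even for minimal covers.

To our knowledge, the closest work after [5] concerns threshold functions. Peled and Simeone [16] recognize in polynomial time the set covering systems that are equivalent to one linear inequality. The algorithms of Boros, Hammer, Ibaraki and Kawakami [8] and of Makino and Ibaraki [14] extend this, in output-polynomial time, to monotone constraints given by an oracle. These results settle the case in which one inequality describes the whole constraint, and there they are faster than our general algorithm. We make no such assumption. Udovenko [17] and Bille and Tischhauser [7] search for inequalities that remove maximal sets of points, but they work from explicit lists of the 0–1 points. Techniques that we borrow are credited where they are used.

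We now put the problem in the form used below. Fix a partition $Q=Q^+\cup Q^-$, with $Q^-=\emptyset$ if (1) is positive. Represent a 0–1 point $x$ by the set

$$S=\{i\in Q^+\mid x_i=1\}\cup\{i\in Q^-\mid x_i=0\},$$

and consider the constraint

$$F(S):=\sum_{j\in N^+:\ Q_j\subseteq S\cap Q^+}a_j+\sum_{j\in N^-:\ Q_j\cap S\cap Q^-=\emptyset}a_j\le b. \tag{3}$$

The function $F$ is nondecreasing, and a termwise comparison gives $F(S)\le f(x)$. **If (1) is positive, then (3) is identical to (1).** Otherwise (3) is a relaxation of (1).

If $Q_M\subseteq Q^+$ and $Q_\varphi\subseteq Q^-$, the left side of $(2)_{M,\varphi}$ is termwise at most $F(S)$, so (3) implies $(2)_{M,\varphi}$. With $Q^-=Q_\varphi$, this applies to every inequality compared in Theorem 1. We complement the variables in $Q^-$, so that these inequalities have nonnegative coefficients and $S$ is the support of the point.

A set $S$ is *feasible* if it satisfies (3), and an inequality is *valid* if it cuts off no feasible set. We assume that $\emptyset$ is feasible, since otherwise (1) has no solution. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and $w(S)=\sum_{i\in S}w_i$. Finally, $L\ge q$ denotes the encoding length of (1) together with the inequality to be strengthened.

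## 2. Dominance relations

For an inequality $A$ of the form $cx\le c_0$, let $V(A)=\{S\mid c(S)>c_0\}$. Thus $B$ c-dominates $A$ if and only if $V(B)\supseteq V(A)$. We call $A$ *nonnegative* if $c\ge0$, and *ordered* if $c_1\ge\dots\ge c_q$. A valid inequality is *maximal* if no valid linear inequality strictly c-dominates it.

For a valid nonnegative $A$ with $V(A)\ne\emptyset$, let $\mathcal Z(A)$ be the family of minimal members of $V(A)$, and $\mathcal Y(A)$ the family of maximal sets outside $V(A)$. Put

$$\mu(A)=|\mathcal Z(A)|.$$

This is the least number of covering inequalities $\sum_{i\in C}\bar x_i\ge1$ that together have the same 0–1 solutions as $A$.

Extending covers need not lead to a maximal inequality.

**Example 1.** The three covers of $x_1+x_2x_3\le0$ give

$$x_1\le0,\qquad x_2+x_3\le1,\qquad x_1+x_2+x_3\le1.$$

None of these is equivalent to the constraint, and the first is c-dominated by neither of the others. Yet $2x_1+x_2+x_3\le1$ is equivalent to the constraint and strictly c-dominates all three. □

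We need three lemmas. The first is the classical bound on the weights of a threshold function (see [15]). Set

$$\delta=1/(q+1)!,\qquad W=[\delta,2]^q,$$

and identify $w\in W$ with the inequality $wx\le1$.

**Lemma 1.** *Every valid inequality $A$ is c-dominated by a valid $w\in W$ such that $w(S)\ge1+\delta$ for all $S\in V(w)$. We may require in addition that $V(w)=V(A)$ if $A$ is nonnegative, and that $w$ be ordered if $A$ is ordered.*

**Proof.** Replace the negative coefficients of $A$ by zero. This preserves their order and does not shrink $V(A)$. It also preserves validity, since subsets of feasible sets are feasible. So assume $c\ge0$, and note that $c_0\ge0$.

Consider the system

$$v_0,v_1,\dots,v_q\ge1,\qquad v(S)\le v_0\ \ (S\notin V(A)),\qquad v(S)\ge v_0+1\ \ (S\in V(A)),$$

with $v_1\ge\dots\ge v_q$ added if $A$ is ordered. It is solved by $v_i=\lambda(c_i+\varepsilon)$, $v_0=\lambda(c_0+q\varepsilon)$, for small $\varepsilon>0$ and large $\lambda$. Its solution set lies in the positive orthant and hence has a vertex. At a vertex, $v_0\le(q+1)!$ by Cramer's rule. Take $w_i=\min\{v_i/v_0,2\}$. □

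A *box* is a family $[S,U]=\{T\mid S\subseteq T\subseteq U\}$, with *bottom* $S$ and *top* $U$. *Splitting* it on a free index $i\in U\setminus S$ gives the two halves $[S+i,U]$ and $[S,U-i]$.

The *tree of $A$* has root $[\emptyset,Q]$, and a node $[S,U]$ is split exactly when $S\notin V(A)$ and $U\in V(A)$. The indices are used in a fixed order of nonincreasing coefficients, which is the natural order if $A$ is ordered. A leaf is *marked* if its bottom lies in $V(A)$. The next lemma is a form of known facts about regular Boolean functions (cf. [16]).

**Lemma 2.** *Let $A$ be valid and nonnegative, with $V(A)\ne\emptyset$. The bottoms of the marked leaves are exactly the members of $\mathcal Z(A)$, and every internal node has a marked leaf below it. The number of internal nodes and $|\mathcal Y(A)|$ are both at most $q\mu(A)$. Moreover, $\mathcal Z(A)$ can be listed with polynomial delay, and $\mathcal Y(A)$ can be listed in time polynomial in $\mu(A)$ and the length of $A$.*

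**Proof.** The bottom of a marked leaf has the form $S+i$, where $S\notin V(A)$ and $i$ has the least coefficient in $S+i$. Hence it is minimal in $V(A)$. Conversely, the leaf containing $Z\in\mathcal Z(A)$ has its top in $V(A)$. It is therefore marked, and its bottom is $Z$ by minimality.

Starting at an internal node and always passing to the half $[S+i,U]$, we reach a marked leaf. The depth is at most $q$, so there are at most $q\mu(A)$ internal nodes. For the same reason, depth-first search finds successive marked leaves within $O(q)$ moves.

An unmarked leaf is the half $[S,U-i]$ of its parent, so there are at most $q\mu(A)$ of them. Each $Y\in\mathcal Y(A)$ lies in an unmarked leaf, and by maximality it is the top of that leaf. □

In particular, the comparison in Theorem 1 needs to be made at only $\mu(A)$ points, where $A$ is $(2)_{M,\varphi}$.

**Lemma 3.** *Let $\mathcal Y$ be a family such that every feasible set is contained in some member of $\mathcal Y$. Let $w,w'\in W$ with $\|w-w'\|_1\le\delta$. If $w$ cuts off no member of $\mathcal Y$, and $w'$ cuts off no feasible member of $\mathcal Y$, then $w'$ is valid.*

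**Proof.** A feasible set $S\notin\mathcal Y$ is a proper subset of some $Y\in\mathcal Y$. Hence $w'(S)\le w'(Y)-\delta\le w(Y)\le1$. □

We can now state the criterion. A stronger inequality must respect all feasible sets, but its existence is decided by at most $q\mu(A)$ of them. The proof moves along a segment of coefficient vectors, a device familiar from the theory of essential points of threshold functions (see [3], and [2] for an account that includes Zuev's work).

**Theorem 2.** *Let $A$ be valid and nonnegative, with $V(A)\neq\emptyset$. Let $\mathcal Y^0$ and $\mathcal Y^1$ consist of the feasible and the infeasible members of $\mathcal Y(A)$, respectively. Some valid linear inequality strictly c-dominates $A$ if and only if, for some $Y\in\mathcal Y^1$, the system*

$$u\in W,\qquad u(S)\ge1+\delta\ \ (S\in\mathcal Z(A)\cup\{Y\}),\qquad u(S)\le1\ \ (S\in\mathcal Y^0) \tag{4}$$

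*has a solution. The condition can be tested, and a stronger valid inequality found if one exists, in time polynomial in $L$ and $\mu(A)$.*

**Proof.** Suppose a valid inequality strictly c-dominates $A$, and let $u\in W$ be obtained from it by Lemma 1. Then $u$ cuts off a set outside $V(A)$, and hence some $Y\in\mathcal Y(A)$. Since $u$ is valid, $Y\in\mathcal Y^1$ and (4) holds.

Conversely, let $u$ solve (4). Choose $w\in W$ with $V(w)=V(A)$, and put $w^t=(1-t)w+tu$. Let $s$ be the largest $t\in[0,1]$ for which $w^t$ cuts off no member of $\mathcal Y(A)$. Since $u$ cuts off $Y$, we have $s<1$. Take any $s'$ with

$$s<s'\le\min\{1,\ s+\delta/(2q)\}.$$

By convexity, $w^{s'}$ cuts off every member of $\mathcal Z(A)$ and no member of $\mathcal Y^0$. By the choice of $s$, it cuts off some member of $\mathcal Y(A)$. Thus it strictly c-dominates $A$. Every feasible set lies in a member of $\mathcal Y(A)$, and $\|w^s-w^{s'}\|_1\le\delta$. So $w^{s'}$ is valid by Lemma 3.

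By Lemma 2 there are at most $q\mu(A)$ systems (4), each with $O(q\mu(A))$ constraints. The vector $w$ is found from a linear system of the same size, with $w(S)\ge1+\delta$ on $\mathcal Z(A)$ and $w(S)\le1$ on $\mathcal Y(A)$. □

For covering inequalities no linear program is needed.

**Corollary 2.1.** *Let $A$ be a valid inequality $\sum_{i\in C}\bar x_i\ge1$, and put*

$$D=\{k\in C\mid F(Q-k)>b\},\qquad m=\max\{1,q-|C|\}.$$

*If $D=\emptyset$, then $A$ is equivalent to (3), and hence maximal. Otherwise $A$ is strictly c-dominated by the valid inequality*

$$(m+1)\sum_{i\in C\setminus D}\bar x_i+m\sum_{i\in D}\bar x_i+\sum_{i\in Q\setminus C}\bar x_i\ge m+1. \tag{5}$$

*Computing $D$ and (5) takes $O(q+\sum_j|Q_j|)$ arithmetic operations.*

**Proof.** Here $\mathcal Y(A)=\{Q-k\mid k\in C\}$. If $D=\emptyset$, all these sets are feasible, so every set outside $V(A)$ is feasible.

A set $S$ violates (5) exactly when $Q\setminus S$ is contained in $Q\setminus C$ or equals $\{k\}$ for some $k\in D$. All such sets are infeasible, and those of the second kind lie outside $V(A)$.

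Finally, a positive term contributes to $F(Q)-F(Q-k)$ exactly when $k\in Q_j\subseteq Q^+$, and a negative term exactly when $Q_j\cap Q^-=\{k\}$. One pass through the terms therefore yields all the values $F(Q-k)$. □

In Example 1, with $C=\{1\}$, inequality (5) is $2x_1+x_2+x_3\le1$.

**Corollary 2.2.** *Let $A$ be as in Theorem 2 and ordered, and suppose that no ordered valid inequality strictly c-dominates it. If no transposition of two variables leaves $V(A)$ unchanged, then $A$ is maximal.*

**Proof.** Suppose not, and use the notation of the proof of Theorem 2. We have $V(w^s)=V(A)$. For $i<j$, the hypothesis and $c_i\ge c_j$ give a set $S$ avoiding $i$ and $j$ with $S+i\in V(A)$ and $S+j\notin V(A)$. Hence $w^s_1>\dots>w^s_q$. For $s'$ close to $s$, the stronger valid inequality $w^{s'}$ is then ordered, a contradiction. □

**Example 2.** For $x_1x_2+x_3x_4\le0$ and $C=\{1,2\}$, inequality (5) reads $2x_1+2x_2+x_3+x_4\le3$. For this inequality,

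$$\mathcal Y^0=\{\{1,3\},\{1,4\},\{2,3\},\{2,4\}\},\qquad \mathcal Y^1=\{\{3,4\}\}.$$

System (4) requires both $u(\{1,2\})+u(\{3,4\})>2$ and $u(\{1,3\})+u(\{2,4\})\le2$, so it has no solution. The inequality is therefore maximal, although it is not equivalent to the constraint. □

The gain from admitting all valid inequalities can be exponential.

**Example 3.** Let $q=2k\ge4$, and consider $\sum_{i<j}x_ix_j\le\binom k2-1$. This constraint is equivalent to $\sum_ix_i\le k-1$, so any one maximal inequality linearizes it.

At a $k$-set $S$, the left side of $(2)_R$ is the number of pairs of $R$ inside $S$ minus the number disjoint from $S$. To cut off $S$, the cover $R$ must contain every pair inside $S$ and no pair disjoint from $S$. Any two $k$-sets $S,S'$ cut off by $(2)_R$ thus satisfy $|S'\setminus S|\le1$. A linearization by inequalities $(2)_R$ therefore has at least $\binom{2k}{k}/(k^2+1)$ members. □

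## 3. An algorithm for generating maximal inequalities

Our main result is as follows. Part (b) applies to any nonnegative inequality after the variables are renumbered.

**Theorem 3.** *Let $A$ be a nonnegative inequality that is valid for (3), with $V(A)\ne\emptyset$.*

(a) *A maximal valid inequality $A^*$, nonnegative and c-dominating $A$, can be computed in time*

$$(L\,\mu(A))^{O(1)}\,\mu(A^*)^{O(\log q)}.$$

(b) *If $A$ is ordered, one can compute an ordered nonnegative valid inequality $A^*$ that c-dominates $A$ and is strictly c-dominated by no ordered valid inequality, in time polynomial in $L$, $\mu(A)$ and $\mu(A^*)$.*

*Both algorithms are deterministic and use the constraint only through evaluations of the nondecreasing function $F$.*

Repeating the construction of Theorem 2 does not give these bounds. Take the constraint $x_1(x_2+\dots+x_q)\le0$, and start from $\bar x_1+\bar x_2\ge1$. A maximal inequality has $\mu=q-1$, but it cuts off $2^{q-2}-1$ additional points, and repetition would list every one of them.

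Longer steps require us to check the validity of candidates whose $\mu$ may be far larger than $\mu(A^*)$. We therefore put a budget on these checks. A check that exceeds its budget will either expose a feasible set that refutes the candidate, or supply infeasible sets that force the output to be large. Only in the second case is the budget raised.

We treat (a) and (b) together. In case (b), only ordered inequalities are admitted, and the constraints $w_1\ge\dots\ge w_q$ are added to the definition of $W$.

Let $\mathcal V$ be a family of sets closed under taking supersets. A box $[S,U]$ is *settled* for $\mathcal V$ if $S$ is infeasible or $U\notin\mathcal V$. A settled box contains no feasible member of $\mathcal V$, and all its sub-boxes are settled. A *certificate* for a box is a tree of splits, rooted at that box, whose leaves are all settled. A certificate for $[\emptyset,Q]$ with $\mathcal V=V(w)$ proves that $w$ is valid.

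Following Ehrenfeucht and Haussler [9], we give each leaf *rank* 0. An internal node whose children have ranks $r_1,r_2$ has rank $\max\{r_1,r_2\}$ if $r_1\ne r_2$, and rank $r_1+1$ otherwise. The rank of a tree is that of its root. We define the *level* $r(\mathcal V)$ and the budget $\kappa(\rho)$ as follows.

- In case (a), $r(\mathcal V)$ is the least rank of a certificate for $[\emptyset,Q]$, and $\kappa(\rho)=q^{4\rho}$.
- In case (b), start from $[\emptyset,Q]$ and split every unsettled box on its smallest free index, if it has one. Then $r(\mathcal V)$ is the least integer $\rho\ge0$ such that this tree is a certificate with at most $2^\rho$ nodes, and $\kappa(\rho)=2^\rho$.

In both cases $r(\mathcal V)=\infty$ if there is no certificate of the required kind.

**Lemma 4.**

(i) *If $\mathcal V\subseteq\mathcal V'$, then $r(\mathcal V)\le r(\mathcal V')$.*

(ii) *If $w\in W$ is valid and $V(w)\ne\emptyset$, then $2^{r(V(w))}$ is at most $2\mu(w)$ in case (a), and at most $4q\mu(w)$ in case (b).*

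(iii) *There is a deterministic procedure* SEARCH$(\mathcal V,\rho)$ *that returns a certificate for $[\emptyset,Q]$ if $r(\mathcal V)\le\rho$, and fails otherwise. It examines at most $\kappa(\rho)$ boxes, and it uses $\mathcal V$ only by asking whether their tops belong to $\mathcal V$.*

(iv) *Suppose that* SEARCH$(\mathcal V,\rho)$ *fails, and let $\mathcal U$ consist of the tops that it found to be in $\mathcal V$. Then $r(V(u))>\rho$ for every $u\in W$ with $\mathcal U\subseteq V(u)$.*

**Proof.** (i) A box settled for $\mathcal V'$ is settled for $\mathcal V$. In case (a), a certificate for $\mathcal V'$ is thus one for $\mathcal V$. In case (b), the tree for $\mathcal V$ is a subtree of the tree for $\mathcal V'$, and it is a certificate if the latter is.

(ii) Since $w$ is valid, the tree of $w$ is a certificate. A node of rank $\rho\ge1$ in it has at least $2^{\rho-1}$ marked leaves below it. For $\rho=1$ this is Lemma 2. For $\rho\ge2$ it follows by induction on the height, because one child has rank $\rho$ or both have rank $\rho-1$. This settles case (a).

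In case (b), every unsettled box has its bottom outside $V(w)$ and its top in $V(w)$. The tree that defines the level is therefore a certificate and a subtree of the tree of $w$. By Lemma 2 it has at most $2q\mu(w)+1$ nodes, which gives the bound.

(iii) In case (b), build the tree, and fail on finding that it has too many nodes or an unsettled box with no free index.

In case (a) we use the recursion of [9]. Given a box and $\rho$, succeed if the box is settled. Otherwise fail if $\rho=0$. If $\rho>0$, apply the procedure with $\rho-1$ to the at most $2q$ halves of the box, one after another. If all these calls fail, fail. At the first success, apply the procedure with $\rho$ to the opposite half. Succeed, joining the two certificates, if and only if this last call succeeds.

Any tree returned has rank at most $\rho$. For the converse, note first that a certificate for a box yields one of no greater rank for each sub-box. To see this, intersect all nodes with the sub-box, delete the empty ones, and suppress nodes with a single child. Now suppose that an unsettled box has a certificate of rank at most $\rho$. One child of its root has rank at most $\rho-1$. By induction on the number of free indices, some call with $\rho-1$ succeeds. The opposite half is a sub-box, so the last call succeeds too.

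Let $T_\rho$ be the largest possible number of boxes examined. The calls with parameter $\rho$ form a chain of length at most $q+1$. Hence $T_0=1$ and

$$T_\rho\le(q+1)(1+2qT_{\rho-1})\le q^4T_{\rho-1}.$$

(iv) Let $\mathcal U^\uparrow$ be the family of all supersets of members of $\mathcal U$. Since $\mathcal U\subseteq\mathcal U^\uparrow\subseteq\mathcal V$, the procedure receives the same answers for $\mathcal U^\uparrow$ as for $\mathcal V$. So $r(\mathcal U^\uparrow)>\rho$, and (i) applies. □

Next we need to decide whether one more set can be cut off. We use the following consequence of the ellipsoid method [12, Section 6.4]. Let a polytope in $\mathbb R^q$ be defined by inequalities of encoding length at most $\ell$. Suppose that a routine, given a rational point, either confirms membership or returns a violated defining inequality. Then one can find a point of the polytope, or establish that it is empty, with a number of calls and other bit operations polynomial in $q$ and $\ell$.

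The application of this method to threshold weights follows Maass and Turán [13]. The use of a segment from a known valid point to the query point resembles the in-out separation of [6].

**Lemma 5.** *Let $w\in W$ be valid, with $\mathcal X\subseteq V(w)$ and $r(V(w))\le\rho$. For any set $Y$, a procedure* TEST$(Y)$ *produces one of the following outcomes.*

- **Yes:** *a valid $u\in W$ with $\mathcal X\cup\{Y\}\subseteq V(u)$.*
- **No:** *the correct conclusion that no admitted valid inequality cuts off all of $\mathcal X\cup\{Y\}$.*
- **Interrupt:** *a valid $w'\in W$ with $\mathcal X\subseteq V(w')$ and $r(V(w'))>\rho$.*

*Its time is polynomial in $L$, $|\mathcal X|$, $\kappa(\rho)$ and the length of $w$. The length of $u$ is $q^{O(1)}$. The common denominator of $w'$ exceeds that of $w$ by a factor of at most $2^{q^{O(1)}}$.*

**Proof.** If $Y=\emptyset$, answer No. Otherwise apply the ellipsoid method to

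$$K=\{u\in W\mid u(S)\ge1+\delta\ \ (S\in\mathcal X\cup\{Y\}),\quad u(S)\le1\ \ (S\text{ feasible})\}.$$

The defining inequalities have length $q^{O(1)}$. A point of $K$ gives the outcome Yes. By Lemma 1, $K=\emptyset$ justifies the outcome No.

A query point $u$ is handled as follows. First check the constraints of $W$ and those indexed by $\mathcal X\cup\{Y\}$, and return a violated one if there is any. Next call SEARCH$(V(u),\rho)$. If it succeeds, then $u\in K$.

Suppose it fails, and put $w^t=(1-t)w+tu$. Then SEARCH$(V(w^t),\rho)$ succeeds at $t=0$ and fails at $t=1$. Bisect, always keeping a success at the left end and a failure at the right end. (This requires no monotonicity in $t$.) After $O(q\log q)$ steps we have dyadic numbers $s<s'$ with $s'-s\le\delta/(2q)$, a certificate for $V(w^s)$, and $r(V(w^{s'}))>\rho$.

Let $\mathcal Y$ consist of those tops of leaves of this certificate that lie outside $V(w^s)$. A feasible set lies in some leaf. That leaf is settled and has a feasible bottom, so its top belongs to $\mathcal Y$. Thus every feasible set is contained in a member of $\mathcal Y$. There are now two cases.

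If $w^{s'}$ cuts off a feasible $U\in\mathcal Y$, then $w^s(U)\le1<w^{s'}(U)$. The affine function $t\mapsto w^t(U)$ is then increasing, so $u(U)>1$. Return the constraint $u(U)\le1$.

Otherwise $w^{s'}$ is valid by Lemma 3. It lies in $W$ and cuts off all of $\mathcal X$, since $w$ and $u$ do. Stop with the outcome Interrupt and $w'=w^{s'}$.

All answers given before an interrupt are correct, so the ellipsoid method makes $q^{O(1)}$ queries, each of length $q^{O(1)}$. The remaining claims follow. □

The algorithm maintains a valid $w\in W$, a level $\rho$, a growing family $\mathcal X$ of sets that must remain cut off, and a subfamily $\mathcal P\subseteq\mathcal X$ of sets known to be minimal in the output. The reduction in Step 3 is the one used by Angluin [1] to learn monotone formulas.

**Step 0.** Compute $w\in W$ with $V(w)=V(A)$, as in the proof of Theorem 2. Set $\mathcal X=\mathcal Z(A)$, $\mathcal P=\emptyset$ and $\rho=0$.

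**Step 1.** While SEARCH$(V(w),\rho)$ fails, add the family $\mathcal U$ of Lemma 4(iv) to $\mathcal X$ and increase $\rho$ by one.

**Step 2.** List $\mathcal Z(w)$ until a member $Y\notin\mathcal P$ appears. If one does, set $u=w$ and go to Step 3. Otherwise call TEST$(Y)$ for each $Y\in\mathcal Y(w)$ in turn. At the first Yes, go to Step 3 with this $Y$ and the vector $u$ returned. If every answer is No, output $w$ and stop.

**Step 3.** Consider each $i\in Y$ once, and call TEST$(Y-i)$. If the answer is Yes, replace $Y$ by $Y-i$ and $u$ by the vector returned. After the last $i$, add $Y$ to $\mathcal X$ and to $\mathcal P$, set $w=u$, and go to Step 1.

Whenever a test is interrupted, the current step is abandoned, $w$ is replaced by $w'$, and the algorithm returns to Step 1.

**Proof of Theorem 3.** At all times $w$ is valid and $\mathcal Z(A)\subseteq\mathcal X\subseteq V(w)$. Step 1 ends by Lemma 4(ii), and it leaves $r(V(w))\le\rho$. So the hypotheses of Lemma 5 hold at every test.

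We claim that, throughout the run, every valid $v\in W$ with $\mathcal X\subseteq V(v)$ satisfies

$$r(V(v))\ge\rho\qquad\text{and}\qquad\mathcal P\subseteq\mathcal Z(v). \tag{6}$$

Both statements hold initially, and enlarging $\mathcal X$ preserves them. When $\rho$ is increased, the first is preserved by Lemma 4(iv).

Suppose that $Y$ is added to $\mathcal P$, and let $i\in Y$. When $i$ was considered in Step 3, the current set was some $Y'\supseteq Y$, and TEST$(Y'-i)$ answered No. Hence $v$ does not cut off $Y'-i$, nor its subset $Y-i$. On the other hand, $v$ cuts off $Y$, which now belongs to $\mathcal X$. So $Y\in\mathcal Z(v)$, and (6) is proved.

The set $Y$ passed to Step 3 contains no member of $\mathcal P$. Indeed, $\mathcal P\subseteq V(w)$, and $Y$ either lies outside $V(w)$ or is a minimal member of $V(w)$ that is not in $\mathcal P$. Every completed Step 3 therefore enlarges $\mathcal P$. Every interrupt is followed by an increase of $\rho$. By (6) with $v=w$, Lemma 4(ii) and $\mu(w)\le2^q$, we have $\rho=O(q)$. Thus the algorithm stops.

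Let $A^*$ be the output. It is valid, and it c-dominates $A$ because it cuts off all of $\mathcal Z(A)$. Suppose an admitted valid inequality strictly c-dominated $A^*$. By Lemma 1 we could take it in $W$. It would then cut off all of $\mathcal X$ and some $Y\in\mathcal Y(A^*)$. This contradicts the answers No in the last execution of Step 2.

It remains to bound the time. Let $\mu^*=\mu(A^*)$, and let $\rho^*$ be the final level. Applying (6) to the output gives

$$|\mathcal P|\le\mu^*,\qquad \rho^*\le r(V(A^*)). \tag{7}$$

There are therefore at most $\mu^*+\rho^*+1$ passes through Steps 1–3.

In each pass, Step 2 lists at most $\mu^*+1$ members of $\mathcal Z(w)$. It lists $\mathcal Y(w)$ only when $\mathcal Z(w)=\mathcal P$, and then $|\mathcal Y(w)|\le q\mu^*$ by Lemma 2. So each pass makes at most $q\mu^*+q$ tests. Also,

$$|\mathcal X|\le\mu(A)+\mu^*+\rho^*\kappa(\rho^*).$$

Since there are only $O(q)$ interrupts, Lemma 5 keeps the length of $w$ polynomially bounded.

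The total time is thus polynomial in $L$, $\mu(A)$, $\mu^*$ and $\kappa(\rho^*)$. Finally, (7) and Lemma 4(ii) give

$$\kappa(\rho^*)\le q^4(\mu^*)^{4\log_2q}\ \ \text{in case (a)},\qquad \kappa(\rho^*)\le4q\mu^*\ \ \text{in case (b)}.\qquad\square$$

The algorithm may be stopped at any time, since the current $w$ is always valid and c-dominates $A$. In particular, it can be started from any inequality $(2)_{R,\varphi}$ covered by Theorem 1 without losing a point that this inequality cuts off. By Corollary 2.2, the output in case (b) is maximal among all valid inequalities whenever no two variables are interchangeable in it.

## 4. Computational complexity

We close with three hardness results. They concern the choice of the family of inequalities, the form of the time bounds, and the use of the relaxation (3). The reductions are from SUBSET SUM, INDEPENDENT SET and SIMPLE MAX CUT, all of which are NP-complete [10].

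**Theorem 4.**

(a) *Given a positive quadratic inequality (1) and a minimal cover $M$, it is NP-complete to decide whether $(2)_R$ strictly c-dominates $(2)_M$ for some $R\supset M$.*

(b) *Unless* P = NP, *neither problem of Theorem 3 can be solved in time polynomial in $L$ alone, even if (1) is positive and quadratic and $A$ is a g.c. inequality.*

(c) *For quadratic inequalities (1) with coefficients of both signs, it is NP-hard to decide whether a given g.c. inequality is strictly c-dominated by some linear inequality that holds at all 0–1 solutions of (1).*

**Proof.** (a) The problem is in NP by [5, Corollary 2.1]. Given positive integers $s_1,\dots,s_n,t$, consider

$$2t\,y_0z_0+\sum_{j=1}^ns_jy_jz_j\le t-1.$$

Its first term forms a minimal cover $M$, and $(2)_M$ cuts off exactly the points with $y_0=z_0=1$. Extend $M$ by the terms in $J\subseteq\{1,\dots,n\}$ to obtain $R$.

The minimum of the left side of $(2)_R$ over the points with $y_0=z_0=1$ is $2t-s(J)$. Its maximum over the other points is $s(J)$. Strict c-dominance means that both numbers exceed $t-1$, that is, $s(J)=t$.

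(b) Let $(Q,E)$ be a graph, let $2\le k<q$, and put $p=\binom k2$. Consider

$$p\sum_{i\in Q}x_i+\sum_{ij\in E}x_ix_j\le pk.$$

The first $k+1$ linear terms form a minimal cover, whose g.c. inequality $x_1+\dots+x_{k+1}\le k$ is ordered. Take this inequality as $A$.

The feasible sets are those with fewer than $k$ elements, together with the independent $k$-sets. If there is no independent $k$-set, the ordered valid inequality $\sum_ix_i\le k-1$ c-dominates every valid inequality. In both cases of Theorem 3 we then have

$$V(A^*)=\{S\mid |S|\ge k\}.$$

If there is an independent $k$-set, no valid inequality satisfies this equation. The equation can be checked in polynomial time by sorting the coefficients of $A^*$.

(c) Given a graph with vertices $2,\dots,q$ and edge set $E$, and an integer $k\ge1$, consider

$$(k+2|E|)x_1+\sum_{ij\in E}(x_i+x_j-2x_ix_j)\le k-1.$$

Its first term yields the g.c. inequality $\bar x_1\ge1$. A strictly stronger inequality must cut off a point $x^*$ with $x^*_1=0$ that violates the constraint. Such a point is a cut with at least $k$ edges.

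Conversely, given such an $x^*$, let $d(x)$ be the Hamming distance from $x$ to $x^*$ in the coordinates $2,\dots,q$. The linear inequality $d(x)\ge1+qx_1$ cuts off exactly $x^*$ and the points with $x_1=1$. □

Part (a) shows that, unless P = NP, the linear-time criterion of [5] can only be a test of a given extension. It cannot decide whether a strictly stronger extension exists. By Corollary 2.1, the existence question for g.c. inequalities of positive constraints does become solvable in linear time once all valid inequalities are admitted. Part (c) shows that, unless P = NP, the time bound of Theorem 2 fails for mixed signs if (3) is replaced by (1).

Our results concern the 0–1 points that an inequality cuts off. They make no claim about the strength of linear programming relaxations, and we have not tested the algorithm computationally. We do not know whether the exponent $O(\log q)$ in Theorem 3(a) can be replaced by a constant.

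## References

[1] D. Angluin, "Queries and concept learning", *Machine Learning* 2 (1988) 319–342.

[2] M. Anthony, "Chamber geometry and specification numbers of Boolean threshold functions", arXiv:2606.29477 (2026).

[3] M. Anthony, G. Brightwell and J. Shawe-Taylor, "On specifying Boolean functions by labelled examples", *Discrete Applied Mathematics* 61 (1995) 1–25.

[4] E. Balas and J.B. Mazzola, "Nonlinear 0–1 programming: I. Linearization techniques", *Mathematical Programming* 30 (1984) 1–21.

[5] E. Balas and J.B. Mazzola, "Nonlinear 0–1 programming: II. Dominance relations and algorithms", *Mathematical Programming* 30 (1984) 22–45.

[6] W. Ben-Ameur and J. Neto, "Acceleration of cutting-plane and column generation algorithms: Applications to network design", *Networks* 49 (2007) 3–17.

[7] A. Bille and E. Tischhauser, "Efficient algorithm for generating optimal inequality candidates for MILP modeling of Boolean functions", *IACR Communications in Cryptology* 1, No. 3 (2024).

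[8] E. Boros, P.L. Hammer, T. Ibaraki and K. Kawakami, "Polynomial-time recognition of 2-monotonic positive Boolean functions given by an oracle", *SIAM Journal on Computing* 26 (1997) 93–109.

[9] A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples", *Information and Computation* 82 (1989) 231–246.

[10] M.R. Garey and D.S. Johnson, *Computers and intractability* (Freeman, San Francisco, 1979).

[11] F. Granot and P.L. Hammer, "On the use of Boolean functions in 0–1 programming", *Methods of Operations Research* 12 (1971) 154–184.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[13] W. Maass and G. Turán, "How fast can a threshold gate learn?", in: *Computational learning theory and natural learning systems*, Vol. 1 (MIT Press, Cambridge, MA, 1994) pp. 381–414.

[14] K. Makino and T. Ibaraki, "A fast and simple algorithm for identifying 2-monotonic positive Boolean functions", *Journal of Algorithms* 26 (1998) 291–305.

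[15] S. Muroga, *Threshold logic and its applications* (Wiley, New York, 1971).

[16] U.N. Peled and B. Simeone, "Polynomial-time algorithms for regular set-covering and threshold synthesis", *Discrete Applied Mathematics* 12 (1985) 57–69.

[17] A. Udovenko, "MILP modeling of Boolean functions by minimum number of inequalities", Cryptology ePrint Archive, Paper 2021/1099 (2021).
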